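\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{The Price of Responding to the Posterior Mode\\ in Imperfect-Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Against a static opponent with a known prior, our expected payoff in the next iteration is maximized by a best response to the posterior mean. Ganzfried's FMAP algorithm responds instead to the posterior mode, which can be found by convex optimization. We determine what this substitution can cost. Consider two-player perfect-recall games with payoffs in $[0,1]$ and at most $N$ opponent action sequences, and sequence-form Dirichlet priors with all parameters at least $\alpha>1$. Over all such games and all histories, the worst-case posterior expected loss of FMAP is $(1+O(N^{-1/2}))\sqrt{N/(N+8\alpha^2)}$, uniformly in $\alpha$. Adding $1/2$ to every prior exponent keeps the problem convex and changes the $8$ to $32$. This is asymptotically optimal among all algorithms that maximize the log-likelihood minus a penalty, where the penalty depends only on the prior and has a unique minimizer. At the common choice $\alpha=2$, every such algorithm can lose $1-O(1/N)$. We also study opponents drawn from the prior. If we have two strategies, observe our payoffs, and play uniformly for $T$ iterations, the expected loss of FMAP in the worst game is $\Theta(\sqrt{N/(\alpha T)})$, provided that $\alpha\ge2$ and that $N/\alpha$ and $T/(\alpha N)$ exceed a constant.
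\end{abstract}

\section{Introduction}
\label{se:intro}
An agent that plays repeatedly against the same opponent can use its observations to exploit that opponent's mistakes. If the opponent's strategy is static and has a known prior, the expected payoff of the next iteration is maximized by a best response to the posterior mean~\cite{GS}. In imperfect-information games the mean is a high-dimensional integral, and practical algorithms replace it by something simpler. Bayesian Best Response (BBR) averages over a fixed sample of strategies~\cite{Southey}. Ganzfried~\cite{Ganzfried} showed that BBR is not consistent and proposed FMAP, which uses the posterior mode. The mode solves a convex program, and it converges to the true strategy under identifiability and persistent excitation. He points out that the response to the mode can be suboptimal at finite times, but does not bound the loss. We determine how large this loss can be, and how far it can be reduced by changing the prior term of the objective.

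We work in the setting of~\cite{Ganzfried}. The game is finite, with two players and perfect recall, and our payoffs lie in $[0,1]$. Let $S$ be our set of pure strategies, $Q$ the set of nonempty opponent action sequences, and $\M$ the polytope of opponent realization plans $\y=(y_r)_{r\in Q}$. Its dimension is $d\le|Q|$. Interiors, gradients and densities are taken in the affine hull of $\M$. The expected payoff $u_s(\y)$ of each $s\in S$ is affine in $\y$. For any observability function, the likelihood of our observation at iteration $t$ is a nonnegative affine function $\ell_t(\y)$ that is not identically zero. The prior density is proportional to $\prod_r y_r^{\alpha_r-1}$, so the posterior density is
\begin{equation}\label{eq:post}
p(\y)\propto\prod_{r\in Q}y_r^{\alpha_r-1}\prod_t\ell_t(\y)=\prod_j\ell_j(\y)^{w_j}.
\end{equation}
Here $j$ ranges over both sequences and iterations, with $\ell_r(\y)=y_r$, $w_r=\alpha_r-1$ and $w_t=1$. We assume $\alpha_r\ge\alpha>1$ for all $r$ and write $w=\alpha-1$. The posterior mean is denoted by $\m$.

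\begin{definition}
If $\hat s$ is a best response to a model $\hy$, its \emph{loss} is $\max_{s}u_s(\m)-u_{\hat s}(\m)$. The \emph{price} of an opponent modeling algorithm is the supremum of the loss over all games with $|Q|\le N$, all priors with $\alpha_r\ge\alpha$, all finite histories of positive probability, and all best responses to its model.
\end{definition}

Thus the loss is the expected payoff, given our observations, that we forgo by not responding to the mean. We compare FMAP with all algorithms of the same form.

\begin{definition}
A \emph{penalized algorithm} assigns to each polytope $\M$ and prior a penalty $R:\M\to\mathbb R\cup\{\infty\}$ with a unique minimizer. Its model maximizes $\sum_t\log\ell_t(\y)-R(\y)$ whenever a maximizer exists.
\end{definition}

The penalty need not be convex, continuous or separable. FMAP uses $R(\y)=-\sum_r(\alpha_r-1)\log y_r$. The \emph{half-count algorithm} uses $R(\y)=-\sum_r(\alpha_r-\frac12)\log y_r$. For $K>0$ define
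$$\Lambda_K=\sqrt{\frac{N}{N+K\alpha^2}}.$$

\begin{theorem}\label{th:main}
The following hold as $N\to\infty$, uniformly in $\alpha>1$.
\begin{enumerate}
\item[(a)] The price of FMAP is $(1+O(N^{-1/2}))\Lambda_8$.
\item[(b)] The price of every penalized algorithm is at least $(1-O(N^{-1/2}))\Lambda_{32}$.
\item[(c)] The price of the half-count algorithm is $(1+O(N^{-1/2}))\Lambda_{32}$.
\end{enumerate}
\end{theorem}

The price of FMAP therefore tends to zero exactly when $\alpha/\sqrt N\to\infty$. In that range it can be halved, and no penalty reduces it further. When $\alpha/\sqrt N\to0$, every penalized algorithm can lose almost the entire range of payoffs.

The histories that attain these bounds may be unlikely under the prior. Our second result concerns histories generated by play against an opponent drawn from the prior.

\begin{theorem}\label{th:average}
Let $\alpha\ge2$ and consider games with $|Q|\le N$. Draw the opponent from the prior, and play a uniformly random pure strategy in each of $T$ iterations. There are absolute constants $c_0,C>0$ such that the following hold.
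\begin{enumerate}
\item[(a)] If we observe our payoffs, the expected loss of FMAP is at most $3|S|\sqrt{N/((\alpha-1)T)}$.
\item[(b)] If $N\ge C\alpha$ and $T\ge C\alpha N$, there is an identifiable game with $|S|=2$ and observed payoffs in which the expected loss of FMAP is at least $c_0\sqrt{N/(\alpha T)}$.
\item[(c)] If $N\ge C\alpha$, there is a non-identifiable game with $|S|=4$ and unobserved payoffs in which the expected loss of FMAP is at least $c_0\Lambda_8$ for all sufficiently large $T$.
\end{enumerate}
Parts (b) and (c) use the symmetric prior $\alpha_r=\alpha$, and also hold for the half-count algorithm.
\end{theorem}

For comparison, with two strategies and observed payoffs, the response to the mean is in expectation within $O(1/\sqrt T)$ of the best response to the true opponent, whatever $N$ is. This is because it does at least as well as choosing the strategy with the higher average payoff so far.

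\section{Limits of penalized opponent modeling}
\label{se:lower}
A penalized algorithm does not change its model when new observations match its predictions exactly. Such observations do change the posterior, since they concentrate it on a slice of $\M$ through the model. We will choose a slice whose mean is far from the model. We first record a known moment inequality.

\begin{lemma}\label{le:borell}
Let $a>1$, and let $X$ be a bounded positive random variable with density $x^{a-1}h(x)$, where $h$ is log-concave. For $\beta\ge1$ and for $-a<\beta\le0$,
$$\E\left[(X/\E X)^\beta\right]\le\frac{\Gamma(a+\beta)}{a^\beta\,\Gamma(a)}.$$
In particular $(a-1)\E[1/X]\le a/\E X$.
\end{lemma}
\begin{proof}
For integrable log-concave $h$, the function $k\mapsto\Gamma(k)^{-1}\int_0^\infty x^{k-1}h(x)\,dx$ is log-concave on $(0,\infty)$~\cite{Borell}. So $\psi(\beta)=\E[X^\beta]\,\Gamma(a)/\Gamma(a+\beta)$ is log-concave with $\psi(0)=1$. Hence $\psi(\beta)\le\psi(1)^\beta$ for $\beta\notin(0,1)$.
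\end{proof}

In the games of this section we move first. The opponent then acts once, at one of two information sets, without seeing our move. The first information set has two actions, with probabilities $y_+$ and $y_-$. The second has action probabilities $z_a$. All prior parameters equal $\alpha$. We have the following moves.
\begin{itemize}
\item \emph{Reveal.} Chance picks an information set uniformly, and we see it and the opponent's action. Our payoff is $0$. This move makes the game identifiable.
\item \emph{Test $h$}, for each $h$ in a finite list of affine functions on $\M$. Chance picks an information set uniformly, and after the opponent acts chance draws a sign. We see only the sign, and our payoff is $0$. After scaling $h$ by a small positive constant, the chance probabilities can be chosen so that the sign has mean $h(\y)$.
\item \emph{In} and \emph{Out}. The opponent acts at the first information set. Our expected payoffs are $(1+g)/2$ and $(1-g)/2$ respectively, where $g$ is an affine function of $y_-$ with values in $[-1,1]$.
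\end{itemize}

\begin{lemma}\label{le:slice}
Suppose that after a possibly empty history of Reveal moves, the posterior is $p_0$ and the objective of a penalized algorithm has the unique maximizer $\hy$. Label the actions so that $\hat y_-\ge1/2$, and let $x=1-y_-/\hat y_-$. Let $H$ be an affine subspace of the affine hull of $\M$ that contains $\hy$ and meets the interior of $\M$. Then the price of the algorithm is at least the mean of $x$ under the normalized restriction of $p_0$ to $H$.
\end{lemma}
\begin{proof}
Write $H=\{h_1=\dots=h_k=0\}$, where the $h_i$ are affine with independent gradients, and include a test for each $h_i$. Extend the history by $J$ positive and $J$ negative signs from each test. This multiplies the likelihood by a constant times $\prod_i(1-h_i(\y)^2)^J$. That factor is maximized at $\hy$, so the model is still $\hy$.

The density $p_0$, extended by zero outside $\M$, is continuous. The normalized kernels $(1-h^2)^J$ form an approximate identity. So as $J\to\infty$ the posterior converges weakly to the normalized restriction of $p_0$ to $H$.

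We have $|x|\le1$ on $\M$ and $x(\hy)=0$. Take $g=(x-\epsilon)/(1+\epsilon)$ with $\epsilon>0$. The unique best response to $\hy$ is Out, and its loss is at least $g(\m)$. Let $J\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $N\ge30$. The quantity
\begin{equation}\label{eq:lower}
\Lambda_K\left(1-\frac{11+K\alpha\Lambda_K/2}{N}\right)
\end{equation}
is a lower bound on the price of FMAP for $K=8$, and on the price of every penalized algorithm for $K=32$.
\end{proposition}
\begin{proof}
In each case we reduce the problem to the mean of a density $q_K$ on $(-1,1)$.

\emph{FMAP.} Let $n=N-3$ and $c=1/(2\alpha\Lambda_8)$, so that $c^2=1/(4\alpha^2)+2/N<1$. Give the second information set the actions $0,1,\dots,n$, and let $Z=z_1+\dots+z_n$. Begin with $J_0$ Reveal moves that all show action $0$. The mode has $\hat y_-=1/2$ and $\hat Z=wn/(wn+w+J_0)$. Let $H$ be given by $Z=\hat Z(1+cx)$. Integrating $\prod_{a\ge1}z_a^w$ over the simplex with sum $Z$ gives a constant times $Z^{\alpha n-1}$. So for large $J_0$ the density of $x$ on $H$ is proportional to
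$$(1-x^2)^w(1+cx)^{\alpha n-1}\left(1-\frac{wncx}{w+J_0}\right)^{w+J_0}.$$
Letting $J_0\to\infty$ in Lemma~\ref{le:slice}, the price is at least the mean of
$$q_8(x)\propto(1-x^2)^w(1+cx)^{\alpha n-1}e^{-wncx}.$$

\emph{An arbitrary penalty.} Let $n=\lfloor(N-2)/2\rfloor$ and $c=1/(4\alpha\Lambda_{32})$, so that $c^2=1/(16\alpha^2)+2/N<1$. Give the second information set $2n$ actions. Begin with the empty history, so that $\hy$ is the minimizer of the penalty. Among the $n$ actions with the largest $\hat z_a$, let $B$ consist of those with $\hat z_a>0$. Let $A$ consist of all actions not in $B$. Then $|B|\le n\le|A|$ and $\sum_{a\in B}\hat z_a\ge1/2$. Let $H$ be given by
$$z_a=\hat z_a(1-cx)\qquad\text{for all }a\in B.$$
It contains $\hy$, and it contains interior points for small $x>0$. On $H$, the probability $y_+$ is proportional to $\kappa+x$ and $\sum_{a\in A}z_a$ is proportional to $\kappa'+cx$, for constants $\kappa,\kappa'\in[0,1]$. So the density of $x$ is proportional to
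$$(\kappa+x)_+^w\,(1-x)^w\,(\kappa'+cx)_+^{\alpha|A|-1}(1-cx)^{w|B|}.$$
The ratio of this function to
$$q_{32}(x)\propto(1-x^2)^w(1+cx)^{\alpha n-1}(1-cx)^{wn}$$
is nondecreasing. Hence the price is at least the mean of $q_{32}$.

\emph{The means.} Let $L$ be the mean of $q_K$ and write $\Lambda=\Lambda_K$. We may assume $L\le\Lambda$. Since $q_K$ vanishes at $\pm1$, we have $\E[(\log q_K)'(x)]=0$. In this identity, bound $\E[1/(1+x)]$ and $\E[1/(1+cx)]$ from below by Jensen's inequality. Bound $\E[1/(1-x)]$ from above by Lemma~\ref{le:borell} with $a=\alpha$. For $K=32$, also bound $\E[1/(1-cx)]$ by that lemma with $a=wn+1$. Using $cL\le c\Lambda$, we obtain
$$\frac{\alpha}{1-L}-\frac{w}{1+L}\ge
\begin{cases}
c\left(\dfrac{\alpha n-1}{1+cL}-wn\right)\ge c\,\dfrac{(\alpha+1)n-2\alpha}{2\alpha+1}\ge c\left(\dfrac n2-1\right),&K=8,\\[3mm]
c\,\dfrac{n-2-(2\alpha-1)ncL}{1-c^2L^2}\ge c\left(\dfrac n2-2\right),&K=32.
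\end{cases}$$
In both cases
$$\frac{1+(2\alpha-1)L}{1-L^2}\ge\frac{2(N-11)}{K\alpha\Lambda}.$$
The right side exceeds $1$, because $\alpha\Lambda\le\sqrt{N/K}$ and $N\ge30$. The left side is at most $1$ when $L\le0$, so $L>0$. Therefore
$$K\alpha\Lambda/2+K\alpha^2\Lambda L\ge(N-11)(1-L^2)\ge N-11-N\Lambda L.$$
Since $(N+K\alpha^2)\Lambda=N/\Lambda$, this says that $L$ is at least~\eqref{eq:lower}.
\end{proof}

As $\alpha\Lambda_K\le\sqrt{N/K}$, Proposition~\ref{pr:lower} gives all the lower bounds in Theorem~\ref{th:main}. For the value $\alpha=2$ used in the experiments of~\cite{Ganzfried}, it shows that every penalized algorithm has price at least $1-107/N$. The proof for $K=32$ is unchanged if the penalty is multiplied by a positive factor that depends on the history. So tuning the strength of the penalty from the data does not avoid the bound.

\section{Algorithm}
\label{se:algorithm}
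The half-count algorithm solves
\begin{equation}\label{eq:half}
\max_{\y\in\M}\ \sum_{r\in Q}\left(\alpha_r-\tfrac12\right)\log y_r+\sum_t\log\ell_t(\y).
\end{equation}
This is the FMAP program for the parameters $\alpha_r+1/2$. The convexity and consistency results of~\cite{Ganzfried} therefore apply to it under the same assumptions. Its loss is still measured under the true posterior~\eqref{eq:post}. Both objectives are strictly concave and tend to $-\infty$ at the boundary, so both models are unique and interior.

Our analysis rests on the fact that the posterior mean also solves a program of this form, with slightly larger exponents. We will use the following consequence of linear programming duality. Every nonnegative affine function on $\M$ is a nonnegative combination of the coordinates $y_r$. (Constants are covered because $1$ is the sum of the coordinates at an initial information set.) Hence, if such a function $\ell$ is not identically zero and $\y^0$ is interior, then
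\begin{equation}\label{eq:convex}
\frac{\ell(\y)}{\ell(\y^0)}=\sum_r\theta_r\frac{y_r}{y^0_r}\qquad\text{for some probability vector }(\theta_r).
\end{equation}

In this section expectations are taken under the posterior. Define
$$X_j=\frac{\ell_j(\y)}{\ell_j(\m)},\qquad \tau_j=w_j\left(\E[1/X_j]-1\right),\qquad v_j=w_j+\tau_j.$$

\begin{proposition}\label{pr:mean}
The posterior mean maximizes $\sum_jv_j\log\ell_j(\y)$ over $\M$. Moreover,
$$0\le\tau_j\le w_j/w\ \text{ for all }j,\qquad \tau_r\le1\ \text{ for }r\in Q,\qquad \sum_j\tau_j=d.$$
\end{proposition}
\begin{proof}
We have $\E X_j=1$, so $\tau_j\ge0$ by Jensen's inequality. The function $p(\y)/y_r^{a-1}$ is log-concave for $1<a\le\alpha_r$, and marginals of log-concave functions are log-concave~\cite{Prekopa}. So Lemma~\ref{le:borell} applies to $y_r$ with any such $a$, unless $y_r$ is constant, in which case its conclusion is trivial. Taking $a=\alpha_r$ gives $\tau_r\le1$. Taking $a=\alpha$, and using~\eqref{eq:convex} and the convexity of $x^\beta$, gives
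\begin{equation}\label{eq:moments}
\E[X_j^\beta]\le\frac{\Gamma(\alpha+\beta)}{\alpha^\beta\,\Gamma(\alpha)}\qquad\text{for all }j,\text{ if }\beta\ge1\text{ or }-\alpha<\beta\le0.
\end{equation}
The case $\beta=-1$ is $\tau_j\le w_j/w$.

The density $p$ vanishes on the boundary of $\M$, and $\nabla p=p\sum_jw_j\nabla\ell_j/\ell_j$ is integrable by~\eqref{eq:moments}. Integration by parts gives
$$\mathbf 0=\E[\nabla\log p]=\sum_jv_j\frac{\nabla\ell_j}{\ell_j(\m)},\qquad
d=\E[(\m-\y)\cdot\nabla\log p]=\sum_j\tau_j.$$
The first identity is the optimality condition for $\m$.
\end{proof}

The next lemma converts a difference in exponents into a bound on the loss.

\begin{lemma}\label{le:loss}
Let $\hy$ maximize $\sum_jw'_j\log\ell_j(\y)$, where $w'_t=1$ and $w_r\le w'_r\le w_r+1$. If $D>0$ and $D\ge\sum_j\bigl(\sqrt{w'_j}-\sqrt{v_j}\bigr)^2$, then every best response to $\hy$ has loss at most
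$$\left(1+\sqrt{\frac{2}{wD}}\right)\sqrt{\frac{D}{D+2w}}.$$
\end{lemma}
\begin{proof}
Let $\mu_j=\ell_j(\m)/\ell_j(\hy)$. The optimality conditions at $\hy$ and at $\m$, along the line joining them, are $\sum_jw'_j(\mu_j-1)=0$ and $\sum_jv_j(1/\mu_j-1)=0$. Their sum is
\begin{equation}\label{eq:balance}
\sum_j(1-1/\mu_j)(w'_j\mu_j-v_j)=0.
\end{equation}
The $j$th term equals $w'_j\mu_j+v_j/\mu_j-w'_j-v_j$, which is at least $-\bigl(\sqrt{w'_j}-\sqrt{v_j}\bigr)^2$. So any two terms of~\eqref{eq:balance} have sum at most $D$.

Suppose that a best response $\hat s$ has loss $L>0$. Let $s$ be a best response to $\m$ and put $g=u_s-u_{\hat s}$. Then $|g|\le1$ on $\M$, $g(\m)=L<1$, and $g(\hy)\le0$. Applying~\eqref{eq:convex} to $1+g$ and $1-g$ with $\y^0=\hy$, we find sequences $r,r'$ with $\mu_r\ge1+L$ and $\mu_{r'}\le1-L$. For sequences we have $w'_j\ge w$ and $|w'_j-v_j|\le1$. So both $w'_r\mu_r-v_r$ and $v_{r'}-w'_{r'}\mu_{r'}$ are at least $wL-1$. If $wL>1$, these two terms give
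$$(wL-1)\left(\frac{L}{1+L}+\frac{L}{1-L}\right)\le D,$$
and otherwise this inequality is trivial. It rearranges to $(D+2w)L^2-2L\le D$. Hence $L\le\sqrt{D/(D+2w)}+2/(D+2w)$, which implies the claim.
\end{proof}

\begin{corollary}\label{co:fmap}
The price of FMAP is at most $\bigl(1+\sqrt{8/N}\bigr)\sqrt{N/(N+8w^2)}$.
\end{corollary}
\begin{proof}
Here $w'_j=w_j$. By Proposition~\ref{pr:mean},
$$\sum_j\bigl(\sqrt{w_j}-\sqrt{v_j}\bigr)^2\le\sum_j\frac{\tau_j^2}{4w_j}\le\frac{d}{4w}.$$
Apply Lemma~\ref{le:loss} with $D=N/(4w)$.
\end{proof}

Since $\alpha\le(N+\alpha^2)/(2\sqrt N)$, changing $K\alpha^2$ by $O(\alpha)$ changes $\Lambda_K$ by a factor $1+O(N^{-1/2})$. So Corollary~\ref{co:fmap} completes the proof of Theorem~\ref{th:main}(a).

The half-count algorithm guesses each unknown $\tau_r\in[0,1]$ to be $1/2$, where FMAP guesses $0$. It makes no correction for the likelihood terms $\tau_t$. We will show that these terms can be large only when the guesses for the $\tau_r$ are good.

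Given an interior point $\y^0$, let $\bb_j=\sqrt{w_j}\,\nabla\ell_j/\ell_j(\y^0)$. These vectors span the space, so we can choose affine coordinates in which $\sum_j\bb_j\bb_j^T=I$. The \emph{leverage scores} at $\y^0$ are $\lambda_j=\|\bb_j\|^2$. They lie in $[0,1]$ and sum to $d$.

\begin{lemma}\label{le:leverage}
(i) At every interior point, $\sum_t\lambda_t^2\le\frac1w\sum_{r\in Q}\lambda_r(1-\lambda_r)$.

(ii) If $\alpha\ge10$, the scores at $\m$ satisfy $\tau_j\le(1+C_1/\alpha)\lambda_j$ for all $j$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:convex}, $\bb_t$ is a convex combination of the vectors $\bb_r/\sqrt{w_r}$. Taking the inner product with $\bb_t$ gives $\lambda_t^2\le\frac1w\sum_r(\bb_r\cdot\bb_t)^2$. For each $r$ we have $\sum_j(\bb_r\cdot\bb_j)^2=\lambda_r$, and the term $j=r$ is $\lambda_r^2$. So $\sum_t(\bb_r\cdot\bb_t)^2\le\lambda_r-\lambda_r^2$, and (i) follows.

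(ii) The Hessian of $-\log p$ is $\mathbf H=\sum_k\bb_k\bb_k^T/X_k^2$, which is positive definite. The Brascamp--Lieb inequality~\cite{BL} states that in this situation $\Var\varphi\le\E[\nabla\varphi^T\mathbf H^{-1}\nabla\varphi]$ for smooth square-integrable $\varphi$. For any vector $\mathbf e$, apply Cauchy--Schwarz to $\mathbf e\cdot\mathbf h=\sum_k(\bb_k\cdot\mathbf e)(\bb_k\cdot\mathbf h)$ with $\mathbf h=\mathbf H^{-1}\mathbf e$. This gives
$$\mathbf e^T\mathbf H^{-1}\mathbf e\le\sum_k(\bb_k\cdot\mathbf e)^2X_k^2.$$
Since $\nabla X_j=\bb_j/\sqrt{w_j}$, we obtain
$$\Var X_j\le\frac{\lambda_j}{w_j}\max_k\E[X_k^2],\qquad
\Var(1/X_j)\le\frac{\lambda_j}{w_j}\max_k\E[X_j^{-4}X_k^2].$$
Both maxima are at most $1+C_1/\alpha$, by Cauchy--Schwarz and~\eqref{eq:moments} with $\beta=2,4,-8$. Finally, $\tau_j=-w_j\Cov(X_j,1/X_j)\le w_j\sqrt{\Var X_j\,\Var(1/X_j)}$.
\end{proof}

\begin{proposition}\label{pr:half}
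The price of the half-count algorithm is at most $(1+O(N^{-1/2}))\Lambda_{32}$.
\end{proposition}
\begin{proof}
If $\alpha<10$, then $\Lambda_{32}=1-O(1/N)$ and the claim holds because every loss is at most $1$. Let $\alpha\ge10$ and use the leverage scores at $\m$. The $\tau_j$ and the $\lambda_j$ both sum to $d$, so Lemma~\ref{le:leverage}(ii) gives
$$\sum_j|\tau_j-\lambda_j|=2\sum_j(\tau_j-\lambda_j)_+\le2C_1N/\alpha.$$
The function $(x-\frac12)^2$ is $1$-Lipschitz on $[0,1]$. With $w'_r=w_r+\frac12$, the two parts of Lemma~\ref{le:leverage} now yield
\begin{align*}
\sum_j\bigl(\sqrt{w'_j}-\sqrt{v_j}\bigr)^2
&\le\frac1{4w}\sum_r\left(\tau_r-\tfrac12\right)^2+\frac14\sum_t\tau_t^2\\
&\le\frac1{4w}\left(\sum_r\left[\left(\lambda_r-\tfrac12\right)^2+\lambda_r(1-\lambda_r)\right]+O(N/\alpha)\right).
\end{align*}
Each expression in square brackets equals $1/4$. So Lemma~\ref{le:loss} applies with $D=\frac{N}{16w}(1+C_2/\alpha)$ for an absolute constant $C_2>0$. It bounds the loss by
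$$\left(1+\sqrt{32/N}\right)\sqrt{\frac{N}{N+32w^2/(1+C_2/\alpha)}}.$$
The claim follows because $32w^2/(1+C_2/\alpha)=32\alpha^2-O(\alpha)$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Opponents drawn from the prior}
\label{se:prior}
We now prove Theorem~\ref{th:average}. Throughout, $\alpha\ge2$, the true plan $\y^*$ is drawn from the prior, and we choose our strategies uniformly at random. Expectations are over $\y^*$ and the history. We have not optimized the constants.

\begin{proposition}
If we observe our payoffs, the expected loss of FMAP after $T$ iterations is at most $3|S|\sqrt{N/(wT)}$.
\end{proposition}
\begin{proof}
Regard our chosen strategy as part of the observation. Let $\Delta$ be the total variation distance between the laws of the next observation under the mean and under the mode. It is the average over $s\in S$ of the corresponding distances $\Delta_s$ given $s$. Since payoffs are observed, $|u_s(\m)-u_s(\hy)|\le\Delta_s$. So the loss is at most $|S|\Delta$.

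Now consider $T+1$ iterations. Let $\m,\hy$ be computed from all of them, and $\m^{-t},\hy^{-t}$ from all but iteration $t$. Given the other observations, observation $t$ has the law predicted by $\m^{-t}$. By exchangeability,
$$\E\Delta=\frac1{T+1}\,\E\sum_t\left(1-\frac{\ell_t(\hy^{-t})}{\ell_t(\m^{-t})}\right)_+.$$
The number $\ell_t(\m^{-t})$ is the harmonic mean of $\ell_t$ under the full posterior, so it is at most $\ell_t(\m)$. Put $\gamma_t=1-\ell_t(\hy^{-t})/\ell_t(\hy)$, which we show below lies in $[0,1]$. With $\mu_j$ as in Lemma~\ref{le:loss}, the $t$th summand is at most $(1-1/\mu_t)_++\gamma_t$.

For the first part, let $W=\sum_jw_j(1-1/\mu_j)_+^2$. By~\eqref{eq:balance}, Cauchy--Schwarz and Proposition~\ref{pr:mean},
$$W\le\sum_jw_j\frac{(\mu_j-1)^2}{\mu_j}=\sum_j\tau_j(1-1/\mu_j)\le\sqrt{W\sum_j\tau_j^2/w_j}\le\sqrt{WN/w}.$$
So $W\le N/w$.

For the second part, fix $t$ and let $\xi_j=\ell_j(\hy^{-t})/\ell_j(\hy)-1$, so that $\xi_t=-\gamma_t$. The two optimality conditions are $\sum_jw_j\xi_j=0$ and $\sum_{j\ne t}w_j\xi_j/(1+\xi_j)=0$. Subtracting gives
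$$0\le\sum_{j\ne t}w_j\frac{\xi_j^2}{1+\xi_j}=\gamma_t\le1.$$
All $w_j$ are at least $1$, so all $\xi_j$ are at most $2$. Thus $\sum_jw_j\xi_j^2\le3\gamma_t+\gamma_t^2\le4\gamma_t$. With leverage scores taken at $\hy$, Cauchy--Schwarz gives $\gamma_t^2\le\lambda_t\sum_jw_j\xi_j^2$, so $\gamma_t\le4\lambda_t$. By Lemma~\ref{le:leverage}(i), $\sum_t\gamma_t^2\le4N/w$. Applying Cauchy--Schwarz to both parts gives $\E\Delta\le3\sqrt{N/(w(T+1))}$.
\end{proof}

Both lower bounds use $n=\lfloor(N-2)/3\rfloor$ opponent information sets with three actions each. The opponent acts once per iteration and all prior parameters equal $\alpha$. Write $\delta_i=y_{i1}-y_{i2}$, $z_i=y_{i3}$ and $Z=\frac1n\sum_iz_i$. Under the prior the information sets are independent, with
$$\E z_i=\frac13,\qquad\Var z_i=\frac{2}{9(3\alpha+1)},\qquad\E\delta_i^2=\frac{2}{3(3\alpha+1)}\ge\frac1{6\alpha}.$$
In a \emph{signal round}, chance picks $i$ uniformly and the opponent acts there. We see $i$ and a sign, which is positive after action $1$, negative after action $2$, and uniform after action $3$. The sign has mean $\delta_i$.

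We treat every penalty $-w'\sum_r\log y_r$ with $\alpha/2\le w'\le\alpha$, which covers both algorithms. Up to a constant, information set $i$ contributes $w'\phi(z_i,\delta_i)$ to the objective, where $\phi(z,\delta)=\log z+\log((1-z)^2-\delta^2)$. We have
$$-\partial_z\phi=\frac{(1-z)(3z-1)+\delta^2}{z((1-z)^2-\delta^2)}.$$
The denominator lies in $(0,1-z]$. So for $G\ge0$,
\begin{equation}\label{eq:bias}
-\partial_z\phi(z,\delta)\le G\quad\Longrightarrow\quad3z-1+\delta^2\le G.
\end{equation}
Thus evidence that $\delta_i\ne0$ pushes the modeled $z_i$ below $1/3$, whatever the sign of $\delta_i$. These shifts do not average out over $i$, although the true $Z$ is close to $1/3$.

\begin{proposition}\label{pr:observed}
Theorem~\ref{th:average}(b) holds. In the game constructed, FMAP earns at least $c_0\sqrt{N/(\alpha T)}$ less in expectation than a fixed strategy that ignores all observations.
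\end{proposition}
\begin{proof}
Let $b=10^{-6}/\alpha$, $\zeta=1/3-b$ and $\eta=\frac1{50}\sqrt{\alpha n/T}$. We choose In or Out, unseen by the opponent. With probability $1/2$ a signal round follows, and our payoff is $1/2$. Otherwise the opponent acts at a uniformly random information set, and we see only a sign with conditional mean $\eta(\mathbf 1\{\text{action }3\}-\zeta)$. In then pays $1$ for a positive sign and $0$ for a negative sign, while Out pays $1/2$. The advantage of In is
$$g(\y)=\eta(Z-\zeta)/4.$$
Independently, with probability $1/(100T)$, the information set and action are also revealed. So each of our two strategies identifies the opponent.

Let $T_i$ be the number of signal rounds at $i$ and $\Sigma_i$ the sum of their signs. Let $\Sigma_0$ be the sum of the signs in the other rounds. Put
$$Y_i=\left(\frac{\Sigma_i}{T_i+11\alpha}\right)^2,\qquad G=\frac{\eta|\Sigma_0|}{nw'}.$$
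For large $C$ we have $\E|Z^*-1/3|\le(\alpha n)^{-1/2}\le b/10$. Moreover, the following events hold together with probability at least $0.96$, since each contributes a failure probability of at most $0.01$.
\begin{enumerate}
\item Nothing is revealed in the $T$ iterations.
\item At least half of the $T_i$ are at least $\alpha$. Each $T_i$ is binomial with mean at least $C\alpha$, so this follows from the Chebyshev and Markov inequalities.
\item $\frac1n\sum_iY_i\ge1/(3456\alpha)$. Given the counts, the $Y_i$ are independent and lie in $[0,1]$. If $T_i\ge\alpha$, then $Y_i$ has conditional mean at least $\E\delta_i^2/144\ge1/(864\alpha)$. So on event~2 their sum has mean at least $n/(1728\alpha)$ and variance at most its mean, and Chebyshev's inequality applies.
\item $G\le b$. Indeed $\E|\Sigma_0|\le T\eta b+\sqrt T$, so $\E G\le b/1250+(\alpha n)^{-1/2}/25\le b/100$.
\end{enumerate}

Suppose that these events hold and that the model has $\hat Z\ge\zeta$. The log-likelihood of the non-signal rounds is a concave function of $Z$ with derivative $\eta\Sigma_0$ at $\zeta$. So the optimality condition for $z_i$ gives $-\partial_z\phi(\hat z_i,\hat\delta_i)\le G\le b$. By~\eqref{eq:bias}, every $\hat z_i$ is at most $1/2$, and averaging over $i$ gives $\frac1n\sum_i\hat\delta_i^2\le4b$. The optimality condition for $\delta_i$ is
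$$\Sigma_i=\hat\delta_i\left(T_i+\frac{2w'(1-\hat\delta_i^2)}{(1-\hat z_i)^2-\hat\delta_i^2}\right).$$
If $|\hat\delta_i|\le1/4$, the factor in parentheses is at most $T_i+11\alpha$, so $\hat\delta_i^2\ge Y_i$. Otherwise $\hat\delta_i^2>1/16\ge Y_i/16$. Hence $\frac1n\sum_i\hat\delta_i^2\ge1/(55296\alpha)>4b$, a contradiction.

So the algorithm plays Out with probability at least $0.96$. Its expected shortfall relative to always playing In is
$$\E[g(\y^*)\mathbf 1\{\text{Out}\}]\ge\frac\eta4(0.96b-0.1b)\ge\frac{\eta b}5,$$
which has order $\sqrt{N/(\alpha T)}$. The response to the mean does at least as well as always playing In, so this also bounds the expected loss from below.
\end{proof}

Uniform play in this game satisfies the identifiability and persistent excitation assumptions of~\cite{Ganzfried}, so FMAP is consistent here. Yet a strategy sampled from the prior has $Z>\zeta$ with probability $1-O(\alpha/N)$. So BBR with $k$ samples, although inconsistent, plays the true best response with probability $1-O(k\alpha/N)$, at a time when FMAP usually does not.

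\begin{proposition}
Theorem~\ref{th:average}(c) holds.
\end{proposition}
\begin{proof}
Add a binary information set and let $x=y_+-y_-$. We have four moves. One starts a signal round and one tests $Z+x/\sqrt n$ as in Section~\ref{se:lower}. Both pay $0$. The other two are In and Out as in Section~\ref{se:lower}, and they reveal nothing. We take $g=(\sigma-x)/2$, where $\sigma\in(0,1)$ is defined by
$$G:=\frac{2\sigma}{\sqrt n\,(1-\sigma^2)}=\frac1{36\alpha}.$$
Then $\sigma\ge\min\{1/2,\sqrt n/(96\alpha)\}$, which is at least a constant times $\Lambda_8$. Define
$$\Psi(\y)=Z+\frac{x}{\sqrt n}-\frac13+\frac1{3n}\sum_i\delta_i^2.$$

The likelihood depends only on the $\delta_i$ and on $Z+x/\sqrt n$. The optimality condition along directions that preserve these quantities gives
$$-\partial_z\phi(\hat z_i,\hat\delta_i)=\frac{2\hat x}{\sqrt n\,(1-\hat x^2)}\qquad\text{for all }i.$$
If $\hat x\le\sigma$, then~\eqref{eq:bias} yields $\Psi(\hy)\le G/3+\sigma/\sqrt n\le G$. So the algorithm plays Out whenever $\Psi(\hy)>G$.

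The penalty is nonnegative, so the log-likelihood of $\hy$ is at least that of $\y^*$ minus $R(\y^*)$. By the law of large numbers, the Kullback--Leibler divergence from the empirical distribution of observations to the modeled one then tends to $0$ almost surely. Since $\Psi$ is a continuous function of the observation probabilities, $\Psi(\hy)\to\Psi(\y^*)$ almost surely.

Under the prior, $\Psi$ has mean at least $2G$ and variance at most $1/(\alpha n)$. So the probability $\pi_T$ of not playing Out satisfies $\limsup_T\pi_T\le1296\alpha/n$. As $\E x^*=0$ and $\Var x^*\le1/\alpha$, the expected loss is at least
$$\E[g(\y^*)\mathbf 1\{\text{Out}\}]\ge\tfrac12\left(\sigma(1-\pi_T)-\sqrt{\pi_T/\alpha}\right).$$
We have $\limsup_T\sqrt{\pi_T/\alpha}\le36/\sqrt n$. So if $C$ is large, the expected loss exceeds $\sigma/4$ for all sufficiently large $T$.
\end{proof}

\section{Related research}
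\label{se:related}
Southey et al.~\cite{Southey} introduced sampled versions of the responses to the mean and to the mode, and Ganzfried and Sun~\cite{GS} compared them experimentally with the exact Bayesian response. FMAP and its consistency theorem are due to Ganzfried~\cite{Ganzfried}. Nguyen, Seo and Wang~\cite{NSW} recently gave a faster method for computing a maximum a posteriori opponent model and proved that it is asymptotically observationally equivalent to the opponent under sufficient exploration. With positive pseudocounts fixed by the opponent's decision tree, their objective is penalized in our sense, so Theorem~\ref{th:main}(b) applies to it. We are not aware of earlier bounds on the worst-case payoff gap between these models and the posterior mean.

The closest general inequality we know is due to Fradelizi~\cite{Fradelizi}: a log-concave density in dimension $d$ satisfies $\max p\le e^dp(\m)$. Combined with the choice of two sequences in Lemma~\ref{le:loss}, it bounds the loss of FMAP by $\sqrt{N/(\alpha-1)}$. This is small only when $\alpha$ is much larger than $N$, whereas the true threshold is $\sqrt N$. Laplace approximations~\cite{TK} relate the mode to the mean when the dimension is fixed and the sample grows. That joint maximization over many nuisance parameters causes bias goes back to Neyman and Scott~\cite{NS}, and the examples of Section~\ref{se:prior} are quantitative instances of their phenomenon.

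Shifts of Dirichlet exponents are also well known. MacKay~\cite{MacKay} obtains a shift by $1$ from a change of basis, and a shift by $1/2$ arises in minimum message length estimation~\cite{WF}. Leverage scores appear as corrections to counts in Firth's bias reduction~\cite{Firth}. What is new here is that the shift by $1/2$ asymptotically minimizes the worst-case payoff loss under partial observation. Gribonval~\cite{Gribonval} showed that in Gaussian denoising the posterior mean is exactly a penalized estimate, for a penalty adapted to the observation model. Theorem~\ref{th:main}(b) measures what is lost in our setting when one penalty must serve for all observation models.

\section{Conclusion}
\label{se:conclusion}
We determined the worst-case cost of responding to the posterior mode, up to a factor $1+O(N^{-1/2})$. The cost is small for priors much stronger than $\sqrt N$ and approaches the whole payoff range for much weaker priors. Adding half a count to each sequence gives the best guarantee available to any penalty that depends only on the prior and has a unique minimizer. For strong priors this improves on FMAP by a factor of two. We also found the worst-case order of the expected loss against an opponent drawn from the prior, for two strategies with observed payoffs and uniform play, in the parameter range of Theorem~\ref{th:average}.

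A penalty with a better guarantee must therefore depend on more than the prior. Proposition~\ref{pr:mean} shows that history-dependent exponents can reproduce the mean exactly, and Lemma~\ref{le:leverage} shows that for large $\alpha$ the required corrections are close in total to leverage scores. Whether a convex program built from these scores has a price independent of $N$ remains open.

\end{document}
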